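# Wide Random Convolutional Pooling Networks with Large Filters Are Frequency Selective at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Saxe et al. (2011) proved that a sinusoid is an optimal input for one layer of circular convolution followed by square pooling. We prove frequency selectivity for deep networks with Gaussian weights and global average pooling, in the limit where the width and then the first-layer filter size tend to infinity. Every near-optimal input has all but ε of its energy in a bounded number of sinusoidal gratings, and we determine the maximal response to leading order. For circular convolution with full-size first-layer filters, this holds at every fixed depth for ReLU, and for every non-affine Lipschitz activation if the first layer has biases. In this setting a single grating is strictly suboptimal. For smooth activations, we prove a patchwise version for valid convolution with normalized patches and fixed-size later filters. It covers images at least twice as wide as the first filter whose local contrast varies by a bounded factor.

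## 1. Introduction

Jarrett et al. (2009) found that untrained convolutional pooling networks give useful features. They also observed numerically that the inputs which most excite such networks resemble gratings. Saxe et al. (2011) explained this for one layer with square pooling, and proposed frequency selectivity as a reason why random weights work. Their unit is a quadratic form, which the Fourier transform diagonalizes. A rectifier or a second layer destroys this structure, because every frequency then interacts with every other.

Two questions remain. (1) Does frequency selectivity come from squaring, or from convolution and pooling themselves? (2) If it survives in deep networks, is the optimal input still one sinusoid?

We answer both for wide Gaussian networks with global average pooling and large first-layer filters. Section 2 shows that, at any fixed depth and under a mild condition on the activations, near-optimal inputs are close to sums of a bounded number of gratings. Theorem 2.1 treats circular convolution with full-size filters. Theorem 2.2 treats valid convolution, for smooth activations and normalized patches of comparable contrast. Section 3 shows that in the circular setting one grating loses a constant fraction of the optimal response, for example in every ReLU network.

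The Gaussian limit of these networks is known (Daniely et al., 2016; Novak et al., 2019), and Mei et al. (2021) studied regression with the resulting invariant kernels. Tsuzuku & Sato (2019) observed that deep networks are sensitive to Fourier perturbations. Daniely & Mehalel (2026) proved that random convolutional networks have adversarial perturbations near a given input. These results do not locate the global optimum.

For one polynomial degree of the limit, the tensor bounds of Dai & Wang (2026), improving Boedihardjo (2024), give the order of the maximum. They give neither its constant nor its location. The closest precedent for the mechanism is the work of Sen & Virág (2013) on random Toeplitz matrices, again a quadratic problem. Niedda et al. (2022) simulated a complex quartic analogue arising in laser physics and saw only partial localization at the sizes they could reach.

## 2. The Optimal Input of a Deep Network

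Let $x$ be an $n\times n$ image. Let $z_u$ be its $k\times k$ patch at position $u$, divided by its Euclidean norm. The network has $L$ layers of $H$ channels:

$$h^1_i(u)=\sqrt{1-\beta_1}\,\langle f_i,z_u\rangle+\sqrt{\beta_1}\,\zeta^1_i,$$

$$h^l_i(u)=\sqrt{\frac{1-\beta_l}{Hk_l^2}}\sum_{j,s}W^l_{ij}(s)\,\phi_{l-1}\big(h^{l-1}_j(u+s)\big)+\sqrt{\beta_l}\,\zeta^l_i .$$

Here $s$ ranges over a $k_l\times k_l$ square and $\beta_l\in[0,1)$. The pooled unit is

$$H^{-1/2}\sum_i v_i\operatorname*{avg}_u\phi_L(h^L_i(u)).$$

All entries of $f,W,\zeta,v$ are independent standard Gaussians. The activations are Lipschitz, nonconstant, and scaled to have second moment one under the standard Gaussian.

As $H\to\infty$, the unit converges to a centered Gaussian field $F(x)$. Convergence is in law for the uniform norm (Appendix A.1). The theorems below therefore also hold for finite networks whose width grows fast enough with $n$ and $k$.

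Let $\kappa_l(t)=\mathbb E\,\phi_l(Z)\phi_l(Z')$, where $Z,Z'$ are standard Gaussians with correlation $t$. Put $\psi_l(t)=\kappa_l(\beta_l+(1-\beta_l)t)$. The *profile* of the network is

$$\xi=\psi_L\circ\dots\circ\psi_1,\qquad \xi(t)=\sum_{p\ge0}\xi_pt^p .$$

By Hermite expansion, $\xi_p\ge0$, $\xi(1)=1$ and $\xi'(1)<\infty$. Our condition on the nonlinearity is

$$\xi_q>0\quad\text{for some even }q\ge4. \tag{1}$$

For ReLU and the absolute value, all even coefficients are positive at every depth. If $\beta_1>0$ and some activation is non-affine, all coefficients are positive. Indeed, $\xi$ is then a non-polynomial series with nonnegative coefficients evaluated at $\beta_1+(1-\beta_1)t$.

We begin with circular convolution, $k=n$ and $\|x\|=1$. Then $z_u$ is the cyclic shift $T_ux$, and for any later filter sizes

$$\mathbb E\,F(x)F(y)=\operatorname*{avg}_{u}\xi(\langle x,T_uy\rangle). \tag{2}$$

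To describe the maximal response, call a finitely supported symmetric measure $\mu$ of mass at most one on some $\mathbb Q^r$ a *pattern*. It records the energies of a set of frequencies and the linear relations among them. For a subspace $V$, let

$$a_\mu(V)=\sum_p\xi_p\sum_{\substack{s_1+\dots+s_p=0\\ \operatorname{span}(s_1,\dots,s_p)=V}}\mu(s_1)\cdots\mu(s_p).$$

Only finitely many $V$ contribute. Define

$$\operatorname{val}(\mu)=\max\Big\{\sum_V\sqrt{a_\mu(V)\rho_V}\;:\;\rho_V\ge0,\ \sum_{V\subseteq W}\rho_V\le\dim W\text{ for all subspaces }W\Big\},$$

and let $M(\xi)=\sup_\mu\operatorname{val}(\mu)$. Constraints of this kind appear in the nonhierarchical random energy model of Bolthausen & Kistler (2006).

A *grating* is an array $a\cos(\omega\cdot u+\varphi)$, taken to be periodic in the circular setting. Let $\tau_K(x)$ be the energy of $x$ outside its $K$ strongest frequency pairs $\pm\omega$.

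**Theorem 2.1** *Let $F$ have covariance (2), and let $n\to\infty$. Then $M(\xi)<\infty$ and*

$$\frac{\max_{\|x\|=1}F(x)}{\sqrt{2\log n^2}}\longrightarrow M(\xi)\quad\text{in probability.}$$

*Suppose also that (1) holds. For every $\varepsilon>0$ there are $K$ and $\eta>0$, depending only on $\xi$ and $\varepsilon$, such that with probability tending to one, every unit input with $F(x)\ge(1-\eta)\max F$ has $\tau_K(x)\le\varepsilon$.*

Two consequences stand out.

1. The network is *frequency selective at every fixed depth*. Out of $n^2$ available frequencies, a bounded number carry nearly all the energy of any near-optimal input.

2. In this sense, *rectification is more selective than squaring*. For $\xi(t)=t^2$, the field is a combination of the energies at the frequency pairs with independent Gaussian coefficients. An input spread over the best $n^{2\eta}$ pairs is then within a factor $1-\eta$ of optimal. So condition (1) cannot simply be dropped.

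The proof splits an input into a few strong frequencies and a diffuse remainder. Interactions among three or more diffuse frequencies are negligible, because sets with many additive relations are rare. The remainder therefore acts through a quadratic form. Concentrating its energy on one small cluster of frequencies preserves this quadratic contribution and gains a further one from degree $q$. Hence a near-optimal input has almost no diffuse part. Appendix A gives the details.

### 2.1. Gratings Remain Optimal for Valid Convolution

We now let the image be arbitrarily larger than the filter, with no wrapping at the boundary. Distant regions may use different frequencies, so the conclusion concerns patches.

Let $\tau_K^*(z)$ be the squared distance from a patch $z$ to the sums of $K$ gratings of arbitrary frequencies. For $A\ge1$, let $\mathcal X_A$ be the set of images whose $k\times k$ patches all have energy in $[1/A,1]$ before normalization.

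**Theorem 2.2** *Use valid convolution in every layer. Fix $A$, the depth and $k_2,\dots,k_L$. Assume (1), and assume that the activations have bounded derivatives of every positive order. Let $k\to\infty$, with any $n=n(k)\ge2k$. Then*

$$\frac{\max_{x\in\mathcal X_A}F(x)}{\sqrt{2\log k^2}}\longrightarrow M(\xi)\quad\text{in probability.}$$

*For every $\varepsilon>0$ there are $K$ and $\eta>0$, independent of $n$ and $k$, such that with probability tending to one, every $x\in\mathcal X_A$ with $F(x)\ge(1-\eta)\max F$ satisfies*

$$\operatorname*{avg}_u\tau_K^*(z_u)\le\varepsilon,$$

*where the average is over the pooled positions.*

With first-layer biases, this covers softplus, GELU, SiLU and tanh. The proof, in Appendix B, cuts the pooling region into small boxes and compares each with a circular network.

### 2.2. The Roles of Convolution and Pooling

Saxe et al. (2011) found experimentally that removing weight sharing hurts classification. In the setting of Theorem 2.1, it removes frequency selectivity altogether.

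With independent first-layer filters at each position, the covariance becomes $(1-n^{-2})\xi(0)+n^{-2}\xi(\langle x,y\rangle)$. If instead pooling is replaced by independent readout weights at each position, it is proportional to $\xi(\langle x,y\rangle)$. Both fields are rotation invariant. Their maximizer is almost surely unique up to sign (Kim & Pollard, 1990, Lemma 2.6), so its direction is uniform on the sphere. Thus weight sharing and pooling are both needed.

## 3. Is One Grating Enough?

For square pooling, one sinusoid is exactly optimal. This fails in general, even if a uniform background is allowed.

**Theorem 3.1** *In the setting of Theorem 2.1, suppose at least two of $\xi_2,\xi_4,\xi_6,\dots$ are positive. There is $\eta>0$ such that, with probability tending to one, every unit input equal to a constant plus one periodic grating has $F(x)\le(1-\eta)\max F$.*

This applies to ReLU networks of every depth. Moving a little energy to a well-chosen second frequency gains more than it costs. The calculation is in Appendix C.

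## 4. Conclusion

In wide random networks with large filters, weight sharing and average pooling produce frequency selectivity at any fixed depth. To leading order, depth and activation affect the maximal response only through $M(\xi)$.

The results are asymptotic, and the proofs give no practical bound on $K$ or on the required width. They concern optimal inputs and make no claim about classification accuracy. We have not treated a fixed first-layer filter size, or ReLU under valid convolution.

## A. Proof of Theorem 2.1

We write "whp" for "with probability tending to one". We use Dudley's entropy bound, the Efron–Stein inequality and Gaussian concentration (Boucheron et al., 2013). The last says that the supremum of a centered Gaussian field with variances at most one deviates from its mean by more than $s$ with probability at most $2e^{-s^2/2}$.

We also use polarization: a homogeneous polynomial of degree $p$ bounded by $B$ on the unit ball is $C_pB$-Lipschitz there.

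### A.1. The Gaussian field

Given layer $l-1$, the channels of layer $l$ are independent Gaussians whose covariance is an empirical average over channels. By induction and the law of large numbers, these covariances converge to

$$R_1(u,v)=\beta_1+(1-\beta_1)\langle z_u(x),z_v(y)\rangle,$$

$$R_l(u,v)=\beta_l+(1-\beta_l)\operatorname*{avg}_s\kappa_{l-1}(R_{l-1}(u+s,v+s)).$$

The limit $F$ has covariance $\operatorname{avg}_{u,v}\kappa_L(R_L(u,v))$, as in Novak et al. (2019). In the circular case $R_l$ depends only on $u-v$, which gives (2).

Conditional Gaussianity and Jensen's inequality, applied layer by layer, bound the $r$th moment of an increment of the unit by $C_r\max_u\|z_u(x)-z_u(y)\|^r$. This holds for every $r\ge2$, uniformly in $H$. Kolmogorov's criterion then gives convergence for the uniform norm.

From now on, $\xi$ is any series with $\xi_p\ge0$, $\xi(1)\le1$ and $\xi'(1)<\infty$. Put $\Gamma=\mathbb Z_n^2$, $N=n^2$ and $\ell=\sqrt{2\log N}$. Let $\hat x$ be the unitary Fourier transform.

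Let $g_{\boldsymbol\omega}$, for $\boldsymbol\omega\in\Gamma^p$ and $p\ge0$, be the Fourier coefficients of independent real standard Gaussian tensors. They are orthonormal, and independent apart from the relation $g_{-\boldsymbol\omega}=\overline{g_{\boldsymbol\omega}}$. Over a family of $j$ tuples closed under negation, $\sum|g_{\boldsymbol\omega}|^2$ has the $\chi^2_j$ law.

For an even function $b:\Gamma\to[0,1]$ and $\|x\|\le1$, define

$$F_b(x)=\sum_p\sum_{\boldsymbol\omega\in\Gamma^p}\sqrt{\xi_p\,b(\omega_1+\dots+\omega_p)}\;g_{\boldsymbol\omega}\prod_i\hat x(\omega_i).$$

Pooling over a set $B$ of positions gives the covariance $\operatorname{avg}_{u,v\in B}\xi(\langle T_ux,T_vy\rangle)$. This is the covariance of $F_b$ with

$$b(\gamma)=\Big|\operatorname*{avg}_{u\in B}e^{2\pi i\gamma\cdot u/n}\Big|^2. \tag{3}$$

Theorem 2.1 is the case $b=1_{\{0\}}$. Appendix B needs general $b$.

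**Lemma A.1** *If $\xi_0=0$, then $\mathbb E\sup_{\|x\|\le1}|F_b(x)|\le C\sqrt{\xi'(1)\|b\|_1\log N}$, with $C$ absolute.*

*Proof.* Rescale so that $\xi'(1)\|b\|_1=1$. We have

$$\|x^{\otimes p}-y^{\otimes p}\|^2\le\min(4,p^2\|x-y\|^2)\le2p\|x-y\|,$$

so $\mathbb E|F_b(x)-F_b(y)|^2\le2\|x-y\|$. Round the real and imaginary parts of $\hat x$ toward zero to multiples of $N^{-5}$. By Dudley's bound, this changes the expected supremum by $O(1)$.

For a rounded $x$, put $\mu=|\hat x|^2$, and let $x_j$ keep the $2^j-1$ strongest pairs. Let $A_j$ be the set of frequencies added at step $j$, and let $m_j=\max_{A_j}\mu$. Since $2^{j-2}m_j\le\mu(A_{j-1})$ for $j\ge2$, we have $\sum_j2^jm_j\le6$.

Every tuple in $F_b(x_j)-F_b(x_{j-1})$ has an entry in $A_j$. The variance of this increment is therefore at most $m_jw(A_j)$, where $w=\sum_pp\,\xi_p\,\mu^{*(p-1)}*b$ has mass at most one.

There are at most $N^{C2^j}$ possible pairs $(x_{j-1},x_j)$. A union bound gives a variable $Z$ with $\mathbb EZ\le C$ such that, for all rounded $x$,

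$$|F_b(x)|\le Z\sum_j\sqrt{2^jm_jw(A_j)\log N}\le Z\sqrt{6\log N}.\qquad\square$$

### A.2. Adding a frequency, and the lower bound

Fix an even $q\ge4$, chosen as in (1) when that condition holds. Set

$$\alpha(t)=\sqrt{\xi_q}\,(t/2)^{q/2},\qquad c(t)=\tfrac13\,\xi_q\,\big(t\alpha(t)/2\big)^q .$$

The function $c$ is convex. Under (1) it is strictly increasing, and otherwise it is zero.

**Lemma A.2** *Let $\mu$ be a pattern on $U$ of mass at most $1-t$, with $t>0$. Let $\nu$ be a pattern of mass $t$ supported on $\pm e+U$ in $U\oplus\mathbb Qe$. Put*

$$\sigma^2=\sum_p\xi_p\binom p2\big(\nu^{*2}*\mu^{*(p-2)}\big)(0).$$

*Then $\operatorname{val}(\mu)+\sigma+c(t)\le M(\xi)$.*

*Proof.* Let $\Delta=\sum_{V\not\subseteq U}a_{\mu+\nu}(V)$. Extend an optimal $\rho$ for $\mu$ by setting $\rho_V=a_{\mu+\nu}(V)/\Delta$ for $V\not\subseteq U$, or zero if $\Delta=0$. This is feasible, because $\dim W=\dim(W\cap U)+1$ whenever $W\not\subseteq U$. Hence

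$$\operatorname{val}(\mu+\nu)\ge\operatorname{val}(\mu)+\sqrt\Delta,\qquad \Delta\ge\sigma^2+\xi_q\nu^{*q}(0)\ge\sigma^2+\xi_q\|\nu\|_2^q. \tag{4}$$

Since $\nu^{*2}\le\|\nu\|_2^2$ pointwise and $\binom p2t^2(1-t)^{p-2}\le1$, we have $t\sigma\le\|\nu\|_2\le t$. In particular $\sigma\le1$.

If $\sigma\ge\alpha(t)/2$, then $\Delta\ge\sigma^2+3c(t)\ge(\sigma+c(t))^2$. Otherwise apply (4) to $\frac t2(\delta_e+\delta_{-e})$ in place of $\nu$. The gain is at least $\alpha(t)\ge\sigma+c(t)$. $\square$

**Lemma A.3** *If $b(0)=1$, then $\liminf\ell^{-1}\mathbb E\max_{\|x\|=1}F_b(x)\ge M(\xi)$.*

*Proof.* Adding an independent centered field cannot decrease an expected maximum. Also, $\operatorname{val}(\mu)$ is the limit of its values for truncations of $\xi$. So we may take $b=1_{\{0\}}$ and $\xi$ of degree at most $P$, where $P\ge2$.

Fix a pattern $\mu$ and an optimal $\rho$. By (4) we may assume that $\mu$ has mass one. We may also assume that its support $S$ lies in $\mathbb Z^r$ and spans $\mathbb Q^r$.

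Call a homomorphism $\varphi:\mathbb Z^r\to\Gamma$ *faithful* if it kills no nonzero sum of at most $P$ elements of $S$. All but $o(N^r)$ of the $N^r$ homomorphisms are faithful. For faithful $\varphi$, define a real unit input by $\hat x_\varphi(\varphi(s))=\sqrt{\mu(s)}$. Then

$$F_b(x_\varphi)=\sum_{\mathbf s}m_{\mathbf s}\,g_{\varphi(\mathbf s)},\qquad m_{\mathbf s}^2=\xi_p\prod_i\mu(s_i),$$

where $\mathbf s$ ranges over zero-sum tuples in $S$ of length $p\le P$.

If $\mathbf s$ spans $V$, put $t_{\mathbf s}=\ell\,m_{\mathbf s}\sqrt{\rho_V/a_\mu(V)}$, or zero if $a_\mu(V)=0$. Let $\mathcal E_\varphi$ be the event that $|g_{\varphi(\mathbf s)}-t_{\mathbf s}|\le1$ for all $\mathbf s$. Its probability $p_0$ does not depend on $\varphi$. On this event, $F_b(x_\varphi)\ge\ell\operatorname{val}(\mu)-O(1)$.

By the Gaussian density formula, the conditions for the tuples lying in a subspace $W$ have probability

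$$\exp\Big(-\tfrac12\sum_{\mathbf s\subseteq W}t_{\mathbf s}^2+O(\ell)\Big)\ge N^{-\dim W-o(1)}.$$

For faithful $\varphi,\varphi'$, let $W=\operatorname{span}\{s\in S:\varphi'(s)\in\varphi(S)\}$. The conditions of $\mathcal E_{\varphi'}$ for tuples not contained in $W$ are independent of $\mathcal E_\varphi$. Therefore

$$\mathbb P(\mathcal E_\varphi\cap\mathcal E_{\varphi'})\le p_0^2N^{\dim W+o(1)}.$$

Given $\varphi$ and $W$, the values of $\varphi'$ on $\dim W$ independent vectors have boundedly many possibilities. By Smith normal form, this leaves $O(N^{r-\dim W})$ choices of $\varphi'$. The second moment inequality now shows that some $\mathcal E_\varphi$ occurs with probability at least $N^{-o(1)}$. Concentration forces $\mathbb E\max F_b\ge\ell\operatorname{val}(\mu)-o(\ell)$. $\square$

Lemmas A.1 and A.3 together give

$$M(\xi)\le C\sqrt{\xi'(1)}. \tag{5}$$

### A.3. Diffuse inputs

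The next lemma is false in degree two. Its proof combines a decomposition into levels, as in Friedman et al. (1989), with a fingerprint argument in the spirit of Kleitman & Winston (1982).

**Lemma A.4** *For $p\ge3$ and $\eta\in(0,1)$ there is $\delta>0$ such that the following holds for large $N$. Let $\gamma\in\Gamma$, and let $(g_{\boldsymbol\omega})_{\boldsymbol\omega\in\Gamma^p}$ be any orthonormal, centered, jointly Gaussian family. With probability at least $1-N^{-1/\eta}$,*

$$\Big|\sum_{\omega_1+\dots+\omega_p=\gamma}g_{\boldsymbol\omega}\prod_iy(\omega_i)\Big|\le\eta\ell$$

*for all $y\in\mathbb C^\Gamma$ with $\|y\|_2\le1$ and $\|y\|_\infty^2\le\delta$.*

*Proof.* Let $4\mu(\omega)$ be the least integer power of two that is at least $\max(|y(\omega)|^2,1/N)$. Then $\mu$ has mass at most one, and $1/(4N)\le\mu\le\delta$. By multilinearity and convexity, we may replace $y$ in each slot by $\sqrt\mu$ times a vector of signs, at the cost of a factor $4^p$. Constants below may depend on $p$.

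*Levels.* Fix a small $\epsilon=2^{-d}$. For $j$ with $1/(4N)\le2^{-j}\le\delta$, define

$$A_j=\{\mu=2^{-j}\},\quad U_j=\{\mu\ge2^{-j}\},\quad C_j=\{\mu\ge2^{-j}/\epsilon\},\quad W_j=U_j\setminus C_j.$$

Then

$$\sum_j2^{-j}\le2\delta,\qquad\sum_j2^{-j}|U_j|\le2,\qquad\sum_j2^{-j}|C_j|\le2\epsilon,\qquad\sum_j\mu(W_j)\le d. \tag{6}$$

Let $w_j(\omega)=(\mu1_{U_j})^{*(p-1)}(\gamma-\omega)$ and $w(\omega)=\mu^{*(p-1)}(\gamma-\omega)$. The *popular* frequencies are

$$\Pi_j=\{\omega\in W_j:w_j(\omega)\ge\epsilon2^{-j}\}.$$

For each tuple there is exactly one $j$ such that all its entries lie in $U_j$ and some entry lies in $A_j$. Let $X_j$ sum the terms of these tuples that have an entry in $W_j\setminus\Pi_j$, and let $X'_j$ sum the others. Then

$$\mathbb E|X_j|^2\le p\,\epsilon\,2^{-j}\mu(W_j),\qquad\mathbb E|X'_j|^2\le p\,2^{-j}w(A_j). \tag{7}$$

The sum $X_j$ is determined by $j$ and by $\mu$ and the signs on $U_j$. These data take $D_j\le C(|U_j|+1)\log N$ bits. The sum $X'_j$ needs the same data only on $C_j\cup\Pi_j$, and we show that these have a much shorter description.

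*Describing the popular set.* Let $S$ contain each element of $W_j$ independently with probability $\epsilon$. Put

$$w'(\omega)=(\mu1_{C_j\cup S})^{*(p-1)}(\gamma-\omega).$$

Then $\mathbb Ew'(\omega)\ge\epsilon^{p-1}w_j(\omega)$. Changing the membership of one element $a$ changes $w'(\omega)$ by at most

$$c_a=(p-1)\,\mu(a)\,(\mu1_{U_j})^{*(p-2)}(\gamma-\omega-a).$$

Here $\sum_ac_a\le pw_j(\omega)$. Because $p\ge3$, also $c_a\le p\,\delta\,2^{-j}/\epsilon$. For $\omega\in\Pi_j$, Efron–Stein therefore gives

$$\operatorname{Var}w'(\omega)\le p^2\delta\epsilon^{-2}w_j(\omega)^2.$$

By Chebyshev's inequality, $\omega$ lies outside $G=\{w'\ge\epsilon^p2^{-j-1}\}$ with probability at most $4p^2\delta\epsilon^{-2p}$. This is at most $\epsilon$ for small $\delta$. So some $S$ satisfies $|S|+|\Pi_j\setminus G|\le2\epsilon|W_j|$.

List $C_j$, $S$ and $\Pi_j\setminus G$ explicitly, with their values of $\mu$. This determines $G$, and $|G|\le2^{j+1}\epsilon^{-p}$. For $0<t\le1$, the set $G$ has at most $t^{-|W_j|}(1+t)^{|G|}$ subsets of size at most $|W_j|$. Take $t=1/\log N$ to encode $\Pi_j\cap G$. The remaining values and signs cost $O(\log\log N)$ bits each. The total length is

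$$D'_j\le C\Big[(|C_j|+\epsilon|W_j|+1)\log N+|W_j|\log\log N+\frac{2^j\epsilon^{-p}}{\log N}\Big].$$

There are $O(\log N)$ levels, so (6) gives

$$\sum_j2^{-j}D_j\le C\log N,\qquad \sum_j2^{-j}D'_j\le C(\epsilon+\delta+o(1))\log N .$$

*Summation.* Take a union bound over all binary descriptions. With probability at least $1-N^{-1/\eta}$, every sum $X$ with a description of length $D$ satisfies

$$|X|^2\le C\,\mathbb E|X|^2\,(D+\eta^{-1}\log N).$$

Take $\delta\le\epsilon\eta$. By (6), (7) and Cauchy–Schwarz,

$$\sum_j(|X_j|+|X'_j|)\le C\big(\sqrt{\epsilon d}+\sqrt\epsilon+o(1)\big)\ell .$$

Choose $d$ large, and then $\delta$ small. $\square$

### A.4. Sparse inputs

In this subsection, $\xi$ has degree at most $P$ and $b$ is supported in a symmetric set $E\ni0$ of bounded size. A tuple is *resonant* if its length is at most $P$ and its sum lies in $E$. We write $jE$ for the $j$-fold sumset.

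Fix $P'\ge\max(P,2)$. For a symmetric $S\subseteq\Gamma$, let $U_S$ be the quotient of $\mathbb Q^S$ by the relations

$$e_{\omega_1}+\dots+e_{\omega_j}=0\quad\text{whenever }j\le P'\text{ and }\omega_1+\dots+\omega_j\in P'E. \tag{8}$$

Let $\pi(\omega)$ be the class of $e_\omega$. The map $\pi$ is odd and sends resonant tuples to zero-sum tuples.

**Lemma A.5** *Fix $K$. Whp, uniformly over symmetric $S$ with $|S|\le2K$ and inputs $\|h\|\le1$ with $\hat h$ supported in $S$,*

$$F_b(h)\le\big(\operatorname{val}(\pi_*|\hat h|^2)+o(1)\big)\ell .$$

*Proof.* We first show that only $O(N^r)$ sets $T$ arise as $\pi^{-1}(W)$ with $\dim W\le r$, over all $S$.

Choose $\omega_1,\dots,\omega_{r'}\in T$, with $r'\le r$, whose images form a basis of the span of $\pi(T)$. For each $\omega\in T$, some integer vector $je_\omega-\sum_ia_ie_{\omega_i}$ with $j\ge1$ is an integer combination of the relations (8). Up to relabeling there are boundedly many systems (8), so all these coefficients can be taken bounded. Thus $j\omega\in\sum_ia_i\omega_i+CE$. An equation $j\omega=\gamma$ has at most $j^2$ solutions. Hence the $\omega_i$ leave boundedly many choices of $T$, as claimed.

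A chi-square variable with boundedly many degrees of freedom exceeds $s\ge1$ with probability at most $Cs^Ce^{-s/2}$. So whp, for all such $r$ and $T$, the sum of $|g_{\boldsymbol\omega}|^2$ over resonant tuples in $T$ is at most $r\ell^2+\ell$.

Let $\chi_V$ be this sum over the resonant tuples in $S$ whose image spans $V$. Then $\rho_V=(\chi_V-\ell)_+/\ell^2$ is feasible. With $\mu=\pi_*|\hat h|^2$, Cauchy–Schwarz gives $F_b(h)\le\sum_V\sqrt{a_\mu(V)\chi_V}$. This sum has boundedly many terms, so it is at most $(\operatorname{val}(\mu)+o(1))\ell$. $\square$

### A.5. The upper bound

Call a sequence $b=b_N$ *tight* if, for every $\theta>0$, it has mass at most $\theta$ outside a set whose size is bounded in $N$.

**Proposition A.6** *Let $b$ be tight and $\eta>0$. There is $K$ such that whp, for all $\|x\|\le1$,*

$$F_b(x)\le\big(M(\xi)-c(\tau_K(x))+\eta\big)\ell .$$

*Proof.* By Lemma A.1 and concentration, we may delete the degrees above some $P\ge q$ and the values of $b$ outside a symmetric set $E\ni0$ of bounded size. This changes $F_b$ uniformly by an arbitrarily small multiple of $\ell$, whp. It does not increase $M$ or change $c$.

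We are now in the setting of Section A.4. By Lemma A.1 and polarization, $F_b$ is whp $C_0\ell$-Lipschitz on the ball, where $C_0$ depends only on $P$ and the bound on $|E|$. Fix a small $\theta>0$.

**Claim.** *For every $K'$ there is $\delta>0$ such that whp the following holds. Let $S$ be symmetric with $|S|\le2K'$. Let $\hat h$ be supported in $S$ and $\hat y$ outside $S$, with $|\hat y|^2\le\delta$ and $\|h+y\|\le1$. Then, with $t=\|y\|^2$,*

$$F_b(h+y)\le\big(M(\xi)-c(t)+3\theta+C_0\sqrt{2\theta}\big)\ell .$$

The claim implies the proposition. Set $K_0=1$, choose $K_{i+1}>\max(K_i,1/\delta(K_i))$, and let $K=K_{\lceil1/\theta\rceil}$. For any $x$, some $i<\lceil1/\theta\rceil$ has energy at most $\theta$ in the pairs ranked $K_i+1,\dots,K_{i+1}$. Delete these pairs, at cost $C_0\sqrt\theta\,\ell$. Let $h$ consist of the stronger pairs and $y$ of the weaker ones. Then $|\hat y|^2\le1/K_{i+1}$ and $t\ge\tau_K(x)$. Take $\theta$ small.

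It remains to prove the claim. Below, "bounded" means bounded in terms of $P$, $|E|$, $\theta$ and $K'$.

*Step 1: separate $y$ into clusters.* Put

$$\Lambda=E+P(S\cup\{0\}),\qquad B_r(\omega)=\{\pm\omega\}+r\Lambda.$$

Since $|B_r(\omega)|\le2(r+1)^{|\Lambda|}$, there is a bounded $m$ with $|B_m(\omega)|<(1+\theta)^m$ for all $S$ and $\omega$.

We use ball growing (Awerbuch, 1985). Take the strongest remaining frequency $\omega$ of $y$. For some $r<m$, the remaining energy in $B_{r+1}(\omega)$ is at most $1+\theta$ times that in $B_r(\omega)$. Remove the remaining part in $B_r(\omega)$ as a cluster $y_\omega$, discard the rest of $B_{r+1}(\omega)$, and repeat.

The discarded energy is at most $\theta$. Frequencies from different clusters never sum to an element of $\Lambda$.

*Step 2: discard exceptional clusters.* Let $\chi(S,\omega)$ be the sum of $|g|^2$ over resonant tuples with two entries in $B_m(\omega)\setminus S$ and all others in $S$. Call $\omega$ *bad* if

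$$2\omega\in(2m+1)\Lambda\qquad\text{or}\qquad\chi(S,\omega)>(1+\theta)\ell^2.$$

The first condition has boundedly many solutions. The second has probability at most $N^{-1-\theta/2}$ for large $N$, and these events are independent for disjoint balls $B_m(\omega)$. So the probability that some $S$ has $J$ such centers with disjoint balls is $O(N^{2K'-J\theta/2})$. This tends to zero for a bounded $J$.

Each ball meets boundedly many others. Hence whp every $S$ has boundedly many bad centers. For small $\delta$, their clusters have total energy at most $\theta$. Discard them, and let $y'$ be the sum of the remaining clusters. Then $\|y-y'\|^2\le2\theta$.

*Step 3: expand $F_b(h+y')$ by degree in $y'$.* Use $P'=(2m+1)P$ in (8), and let $\mu=\pi_*|\hat h|^2$. By Lemma A.5, degree zero contributes at most $(\operatorname{val}(\mu)+\theta)\ell$.

Degree one has boundedly many terms, because the entry outside $S$ lies in $\Lambda$. Whp each is $O(\sqrt\delta\,\ell)$, since the largest $|g_{\boldsymbol\omega}|$ of order at most $P$ is $O(\ell)$.

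For degrees three and higher, fix the length of the tuple, the positions and values of its entries in $S$, and its sum in $E$. What remains is a form covered by Lemma A.4, with a coefficient of modulus at most one. There are $O(N^P)$ such forms in all, and boundedly many for each $S$. A union bound shows that, for small $\delta$, these terms and those of degree one together contribute at most $\theta\ell$, whp.

*Step 4: the quadratic term.* By Step 1, this term is a sum $\sum_\omega Q(y_\omega)$ over the remaining clusters. Fix one, with center $\omega$. The sets $\omega+m\Lambda$ and $-\omega+m\Lambda$ are disjoint, because $\omega$ is not bad.

Write each cluster frequency $\omega'\in\omega+m\Lambda$ as $\omega+s_1+\dots+s_j+\gamma$, with $s_i\in S$, $j\le mP$ and $\gamma\in mE$. Extend $\pi$ to the cluster, with values in $U_S\oplus\mathbb Qe$, by

$$\pi(\pm\omega')=\pm\Big(e+\sum_i\pi(s_i)\Big).$$

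A resonant tuple in $Q(y_\omega)$ has one cluster entry in each of $\pm\omega+m\Lambda$, since $2\omega\notin(2m+1)\Lambda$. Cancelling $\omega$ leaves at most $P'$ elements of $S$ with sum in $(2m+1)E$. By (8), the image of the tuple sums to zero.

Let $\nu_\omega$ be $\pi_*|\hat y_\omega|^2$ rescaled to mass $t$, and define $\sigma_\omega$ from $\mu$ and $\nu_\omega$ as in Lemma A.2. Cauchy–Schwarz gives

$$Q(y_\omega)\le\sqrt{\chi(S,\omega)}\,\frac{\|y_\omega\|^2}{t}\,\sigma_\omega .$$

Since $\sigma_\omega\le1$, the whole quadratic term is at most $(\max_\omega\sigma_\omega+\theta)\ell$. An empty maximum is read as zero. By Lemma A.2, $\operatorname{val}(\mu)+\max_\omega\sigma_\omega\le M(\xi)-c(t)$. Adding the contributions proves the claim. $\square$

Now take $b=1_{\{0\}}$. Lemma A.3, Proposition A.6 and concentration give the limit in Theorem 2.1. Whp, any $x$ with $F(x)\ge(1-\eta)\max F$ then satisfies $c(\tau_K(x))\le(2+M(\xi))\eta$. Under (1), this implies $\tau_K(x)\le\varepsilon$ for small $\eta$. $\square$

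## B. Proof of Theorem 2.2

Let $Q=\{0,\dots,k-1\}^2$. Let $\Sigma=\{0,\dots,k'-1\}^2$ be the fixed receptive field of the later layers, and let $D$ be the set of pooled positions. Constants may depend on $A$ and the architecture.

By Section A.1, the covariance before pooling is a power series with nonnegative coefficients $c_\alpha$ in the variables $\langle z_{u+s}(x),z_{v+s}(y)\rangle$, $s\in\Sigma$. Moreover $\sum_{|\alpha|=p}c_\alpha=\xi_p$. So we may write

$$F(x)=\sum_{\alpha\in\mathbb N^\Sigma}\sqrt{c_\alpha}\,Y_\alpha(D,x),\qquad Y_\alpha(B,x)=\operatorname*{avg}_{u\in B}\Big\langle g^\alpha,\bigotimes_sz_{u+s}^{\otimes\alpha_s}\Big\rangle,$$

with independent standard Gaussian tensors $g^\alpha$.

Since $\kappa_l^{(j)}(1)=\mathbb E\,\phi_l^{(j)}(Z)^2$ is finite for all $j$, the $\xi_p$ decay faster than any power of $p$. Only polynomially many $\alpha$ have a given degree. Hence

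$$\sum_\alpha\sqrt{c_\alpha}\,|\alpha|^3<\infty. \tag{9}$$

**Lower bound.** The $k$-periodic images with unit energy per period lie in $\mathcal X_A$. On them, $F$ is a field $F_b$ on $\mathbb Z_k^2$ with $b(0)=1$. Lemma A.3 and concentration give the lower bound.

For the upper bound we use the torus $\mathbb Z_{2k}^2$. Thus $N=4k^2$ and $\ell\sim\sqrt{2\log k^2}$. For fixed $\lambda\le1/4$, tile $D$ by boxes with sides in $[\lambda k,2\lambda k]$, using at most four shapes. By weight sharing, boxes of the same shape apply the same random function to their parts of the image. So only four boxes need to be controlled, whatever $n$ is.

**Comparison with circular fields.** Fix a box $B$ and an index $\alpha$ of degree $p\ge1$. For a sub-box $B'\subseteq B$ and $\|w\|\le1$ on the torus, put

$$Z_\alpha(B',w)=\frac1{|B|}\sum_{u\in B'}\Big\langle g^\alpha,\bigotimes_s(1_QT_{u+s}w)^{\otimes\alpha_s}\Big\rangle,\qquad Z^*_\alpha=\sup_{B',w}|Z_\alpha(B',w)|.$$

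We claim that, with $C$ independent of $\lambda$ and $p$,

$$\mathbb EZ^*_\alpha\le C\lambda^{-1}\sqrt p\,\ell,\qquad\limsup_{k\to\infty}\ell^{-1}\mathbb EZ^*_\alpha\le C\sqrt p. \tag{10}$$

Extend $g^\alpha$ to the torus by independent entries, and remove the factors $1_Q$. The resulting field is $(|B'|/|B|)F_b$, with profile $t^p$ and with $b$ given by (3) for $B'$. Its conditional expectation given $g^\alpha$ is $Z_\alpha(B',\cdot)$. Parseval gives $\|b\|_1=N/|B'|$. By Jensen's inequality and Lemma A.1,

$$\mathbb E\sup_w|Z_\alpha(B',w)|\le C\sqrt p\,\ell\,\frac{\sqrt{N|B'|}}{|B|}.$$

This is always at most $C\lambda^{-1}\sqrt p\,\ell$. It is at most $C\sqrt p\,\ell$ if a side of $B'$ is shorter than $\lambda^3k$.

Otherwise $b(\gamma)\le\prod_{i=1,2}\min(1,(\lambda^3|\gamma_i|)^{-2})$ for $|\gamma_i|\le k$, so $b$ is tight along any sequence of such sub-boxes. Proposition A.6 applied to $\pm F_b$, together with (5) and concentration, again gives $C\sqrt p\,\ell$ for large $k$. Finally, maximizing over the at most $N^2$ sub-boxes costs $C\ell$ by concentration. This proves (10).

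**Removing the normalization.** For a sub-box $B'$, let $O$ and $I$ be the union and the intersection of the squares $u+s+Q$, over $u\in B'$ and $s\in\Sigma$. For large $k$, the set $O$ fits in the torus. Put $w=x1_O/\|x1_O\|$. Call $B'$ *$\theta$-regular* if $\|w1_{O\setminus I}\|^2\le\theta$.

For $v\in B'+\Sigma$ we have $z_v=1_QT_vw/r(v)$, where

$$r(v)^2=1-\sum_{a\in O\setminus I}w(a)^2\big(1-1\{a\in v+Q\}\big).$$

Give functions on $B'$ the following norm: the least sum of absolute coefficients in an expansion in indicators of sub-boxes. This norm is submultiplicative, because boxes intersect in boxes.

If $B'$ is $\theta$-regular, then $r(\cdot+s)^2-1$ has norm at most $2\theta$. For $\theta\le1/(4p)$, the binomial series shows that $\prod_sr(\cdot+s)^{-\alpha_s}-1$ has norm at most $(1-2\theta)^{-p/2}-1\le4p\theta$. Hence

$$\Big|\frac{|B'|}{|B|}Y_\alpha(B',x)-Z_\alpha(B',w)\Big|\le4p\theta\,Z^*_\alpha. \tag{11}$$

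**A bound for arbitrary boxes.** The pixels seen from $B$ are covered by four patches, so their energy is at most four. To each column index $i$ of $B$, assign the energy of these pixels in columns $[i,i+k')\cup[i+k,i+k+k')$. These weights sum to at most $8k'$.

Split the column indices into $O(p)$ intervals, each either a singleton or of weight at most $1/(8pA)$. Do the same for rows. A product of two light intervals is $1/(4p)$-regular: its set $O\setminus I$ lies in the assigned rows and columns, and $O$ has energy at least $1/A$. By (11), each such product contributes at most $2Z^*_\alpha$.

The remaining positions form a fraction $O(p/(\lambda k))$ of $B$. Each of their terms is bounded by the injective norm $\|g^\alpha\|$, whose mean is at most $Cpk$ by a standard net bound. Therefore

$$\sup_{x\in\mathcal X_A}|Y_\alpha(B,x)|\le Cp^2Z^*_\alpha+\frac{Cp}{\lambda k}\|g^\alpha\|. \tag{12}$$

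The right side depends on $B$ only through its shape.

**Assembling the boxes.** Fix $\eta>0$. First use a tiling with $\lambda=1/4$. By (9), (10), (12) and concentration, there is $P\ge q$ such that the degrees above $P$ contribute at most $\eta\ell$, uniformly in $x$, whp.

For the other degrees, choose a small $\theta\le1/(4P)$, and then a new tiling with $\lambda$ much smaller than $\theta$. The constants $C_P$ below do not depend on $\theta$ or $\lambda$.

A pixel belongs to $O\setminus I$ for only $O(1/\lambda)$ boxes, and the image has energy $O(n^2/k^2)$. Each box covers a fraction $O(\lambda^2k^2/n^2)$ of $D$. By Markov's inequality, the boxes that are not $\theta$-regular cover a fraction at most $C\lambda/\theta$ of $D$. By (12), the second part of (10) and concentration, they contribute at most $C_P(\lambda/\theta)\ell$, whp.

On a regular box $B$, apply (11), and then replace $w$ by $w_B=w1_I$. By polarization and (10), the total error is whp at most $C_P\sqrt\theta\,\ell$. For inputs supported in $I$, the factors $1_Q$ have no effect. Consequently

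$$\sum_{|\alpha|\le P}\sqrt{c_\alpha}\,Z_\alpha(B,w_B)=F_b(w_B),$$

where $F_b$ is the circular field built from the extended tensors. It has the truncated profile, and $b$ is given by (3) for $B$, so $b$ is tight.

Choose $\theta$ and then $\lambda$ so that both errors are at most $\eta\ell$. Proposition A.6 gives $K$ such that whp, for all $x\in\mathcal X_A$,

$$\frac{F(x)}\ell\le M(\xi)+4\eta-\sum_{B\text{ regular}}\frac{|B|}{|D|}\,c(\tau_K(w_B)). \tag{13}$$

With the lower bound, this proves the limit.

If $F(x)\ge(1-\eta)\max F$, then whp the sum in (13) is at most $(5+M(\xi))\eta$. For $u$ in a regular box, $\|z_u-T_uw_B\|\le2\sqrt\theta$, so $\tau^*_K(z_u)\le2\tau_K(w_B)+8\theta$. Elsewhere $\tau_K^*(z_u)\le1$. By convexity of $c$,

$$\operatorname*{avg}_u\tau^*_K(z_u)\le2c^{-1}\big((5+M(\xi))\eta\big)+8\theta+C\lambda/\theta .$$

This is at most $\varepsilon$ when $\eta$, $\theta$ and $\lambda$ are chosen small in that order. $\square$

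## C. Proof of Theorem 3.1

Let $\vartheta$ be uniform on $[0,2\pi]$. For $a,m\ge0$ with $a+m\le1$, the pattern $a\delta_0+\frac m2(\delta_1+\delta_{-1})$ has value $f_a(m)$, where

$$f_a(m)^2=\mathbb E\,\xi(a+m\cos\vartheta)-\xi(a).$$

Let $M_1=\max_{0\le a\le1}f_a(1-a)$. Truncate $\xi$ by Lemma A.1, and apply Lemma A.5 with $S=\{0,\pm\omega\}$. Here $\pi(0)=0$ and $\dim U_S\le1$. So whp, all unit inputs equal to a constant plus one grating have response at most $(M_1+o(1))\ell$. It suffices to show that $M_1<M(\xi)$.

Let $a$ attain $M_1$. Since $M_1>0$, we have $m=1-a>0$. Taylor expansion at $a$ gives

$$f_a(m)^2=\sum_{j\ge1}\gamma_jm^{2j},\qquad\gamma_j=\frac{\xi^{(2j)}(a)}{4^j(j!)^2}.$$

By hypothesis, at least two $\gamma_j$ are positive.

Reduce $m$ to $m-s$, and apply Lemma A.2 with $\nu=\frac s2(\delta_e+\delta_{-e})$. Then

$$\sigma^2=\frac{s^2}4\,\mathbb E\,\xi''\big(a+(m-s)\cos\vartheta\big)=s^2G(m-s)^2,\qquad G(m)^2=\sum_{j\ge1}j^2\gamma_jm^{2j-2}.$$

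Hence $M(\xi)\ge f_a(m-s)+s\,G(m-s)$.

The left derivative $f_a'(m)$ is finite, because $\xi'(1)<\infty$. With two positive $\gamma_j$, Cauchy–Schwarz is strict:

$$f_a'(m)=\frac{\sum_jj\gamma_jm^{2j-1}}{\big(\sum_j\gamma_jm^{2j}\big)^{1/2}}<G(m).$$

As $s\downarrow0$, $G(m-s)$ increases to $G(m)$, which may be infinite. For small $s$ we conclude that $M(\xi)>f_a(m)=M_1$. $\square$

## References

Awerbuch, B. Complexity of network synchronization. *Journal of the ACM*, 32(4), 1985.

Boedihardjo, M. T. Injective norm of random tensors with independent entries. arXiv:2412.21193, 2024.

Bolthausen, E. and Kistler, N. On a nonhierarchical version of the generalized random energy model. *Annals of Applied Probability*, 16(1), 2006.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Dai, G. and Wang, K. Sharp injective norm bounds for inhomogeneous Gaussian tensors and sparse extensions. arXiv:2611.02813, 2026.

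Daniely, A. and Mehalel, I. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.

Daniely, A., Frostig, R., and Singer, Y. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. In *Advances in Neural Information Processing Systems 29*, 2016.

Friedman, J., Kahn, J., and Szemerédi, E. On the second eigenvalue of random regular graphs. In *ACM Symposium on Theory of Computing*, 1989.

Jarrett, K., Kavukcuoglu, K., Ranzato, M., and LeCun, Y. What is the best multi-stage architecture for object recognition? In *International Conference on Computer Vision*, 2009.

Kim, J. and Pollard, D. Cube root asymptotics. *Annals of Statistics*, 18(1), 1990.

Kleitman, D. J. and Winston, K. J. On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 1982.

Mei, S., Misiakiewicz, T., and Montanari, A. Learning with invariances in random features and kernel models. In *Conference on Learning Theory*, 2021.

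Niedda, J., Leuzzi, L., and Gradenigo, G. Intensity pseudo-localized phase in the glassy random laser. arXiv:2212.05106, 2022.

Novak, R., Xiao, L., Lee, J., Bahri, Y., Yang, G., Hron, J., Abolafia, D. A., Pennington, J., and Sohl-Dickstein, J. Bayesian deep convolutional networks with many channels are Gaussian processes. In *International Conference on Learning Representations*, 2019.

Saxe, A. M., Koh, P. W., Chen, Z., Bhand, M., Suresh, B., and Ng, A. Y. On random weights and unsupervised feature learning. In *International Conference on Machine Learning*, 2011.

Sen, A. and Virág, B. The top eigenvalue of the random Toeplitz matrix and the sine kernel. *Annals of Probability*, 41(6), 2013.

Tsuzuku, Y. and Sato, I. On the structural sensitivity of deep convolutional networks to the directions of Fourier basis functions. In *Conference on Computer Vision and Pattern Recognition*, 2019.
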